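# Tensor Networks of Unknown Structure: Efficient Order Recovery from Noisy Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor with $n$ modes may be a small tensor train in one ordering of its modes and an exponentially large one in another. We study how to find a good ordering from adaptive, noisy queries to the entries. The target is any bounded tensor of rank at most $w$ along an unknown tree, with no genericity assumption and no lower bound on its singular values. For every fixed $w$, we give a polynomial-time algorithm that returns an ordering and a tensor train of bond dimension $n^{O(\log 2w)}$ within $L^2$ distance $\varepsilon$ of the target. This bond dimension is optimal for the class, up to the constant in the exponent. For bounded rank, this answers the approximate recovery question of Chen, Lu and Zhang.

## 1 Introduction

A tensor train writes a function of $n$ variables as a product of $n$ matrices, each depending on one variable [15]. The format and its ring and tree variants are used in machine learning, scientific computing and many-body physics. The size of the matrices depends strongly on the order of the variables, and a good order is often unknown.

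Chen, Lu and Zhang [8] recover the order of a tensor train or ring by comparing singular values of subtensors on three or four modes. This requires generic cores, large enough modes, and singular values that stand out from the noise. Without such conditions, the original order need not be identifiable. They ask how to find, instead, some order that represents the tensor with acceptable error or an acceptably increased bond dimension [8, Section 2.3.3].

**Problem setup.** The unknown tensor $f$ has entries in $[-1,1]$ and rank at most $w$ across every edge of an unknown tree on its modes. The algorithm chooses entries adaptively and observes them with sub-Gaussian noise. It must return an order, and a tensor train in that order which is close to $f$ in mean square under a given product distribution.

**Contribution.** We introduce *Ordering by Backtracking Splits* (OBS) and prove that it solves this problem in polynomial time for every fixed $w$. The cores are arbitrary, and no condition number enters the guarantee. To our knowledge, this is the first such guarantee from noisy entries.

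The main ingredient applies to any bounded tensor with one hidden balanced cut of rank $w$, however complicated its two sides are. From entries known to inverse-polynomial precision, it finds a balanced cut of approximate rank $w$ in polynomial time.

### 1.1 Related work

**Structure search.** Besides [8], methods for choosing a tree or an order include agglomeration [1], local sampling [13], and dynamic programming over all subsets of modes [17]. Bhargava et al. [2] show that finding an optimal order is NP-hard when the rank is part of the input. They also solve random instances from exact evaluations.

**Known structure.** For a given order, TT-SVD [15] and cross approximation [12, 16] are the standard tools. We use the cross formula in our analysis. Our final fitting step is a sampled TT-SVD, similar to the sequential compression of [10].

**Variable partitions and decision diagrams.** Bogdanov and Wang [3] find hidden additive decompositions by testing pairs of variables and gluing the tests along hybrid inputs. We follow this local-to-global pattern, with determinants in place of second differences. For Boolean functions, ordered decision diagrams are learnable from membership and equivalence queries when the order is given [11], and at width two when it is not [14].

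**Quantum states.** Tree tensor network states can be learned agnostically on a known tree [7], and the tree can be recovered under a gap assumption [9]. Those results use copies of a state, which is a different access model.

## 2 Order Recovery: Problem Setup

### 2.1 Ranks, trees and trains

Let $X=X_1\times\dots\times X_n$, with $n\ge2$ and $|X_i|\le q$. For $f:X\to\mathbb R$ and $S\subseteq[n]$, the *rank of $f$ across $S$* is the rank of the matrix $[f(x_S,x_{S^c})]$.

**Definition 2.1.** A function $f:X\to[-1,1]$ belongs to $\mathcal T_w$ if there is a tree with leaf set $[n]$ and maximum degree at most three such that $f$ has rank at most $w$ across the partition of the leaves induced by each edge.

A *tensor train* with order $\pi$ and *bond dimension* $R$ is a function
$$h(x)=G_1(x_{\pi(1)})\cdots G_n(x_{\pi(n)}),$$
where the matrices have at most $R$ rows and columns. Trains and rings of bond dimension $R$ with entries in $[-1,1]$ belong to $\mathcal T_{R^2}$, whatever their order.

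**Remark 2.2.** Some control on the entries is needed. A rank-one tensor of unit norm can be supported on a single entry, which polynomially many queries will not find.

### 2.2 Observation model

A query at $x$ returns $\bar f(x)$ plus independent centered $\sigma$-sub-Gaussian noise. Here $\bar f$ is a fixed function with $\|\bar f-f\|_\infty\le\eta$, so that $\eta$ accounts for rounding or misspecification. Entries may be queried repeatedly.

The algorithm knows $w$, $\sigma$ and a product distribution $\mu$ on $X$. Time is counted in arithmetic operations, and an eigendecomposition has polynomial cost.

### 2.3 Approximation error

We write $\|\cdot\|$ for the norm of $L^2(\mu)$. The algorithm averages repeated queries, clips the result to $[-1,1]$ and stores it. It therefore works with a fixed function $F$ that is uniformly close to $f$. Define
$$d_k(T):=\min\{\|F-g\|:\ g\text{ has rank at most }k\text{ across }T\}.$$
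A set $T$ is *$\lambda$-balanced on* $V\subseteq[n]$ if both $|V\cap T|$ and $|V\setminus T|$ are at most $\lambda|V|$.

## 3 Ordering procedure

To order a set $V$, initially $[n]$, OBS calls the subroutine SPLIT. This returns a cut $T\subseteq[n]$ that is $5/6$-balanced on $V$ and has small $d_w(T)$. OBS places $V\cap T$ before $V\setminus T$, orders both parts recursively, and finally fits a train. Every call to SPLIT concerns the original function $F$.

SPLIT looks for a substitute for a hidden low-rank cut $S$. It maintains implications of the form "$u\in S\Rightarrow v\in S$". These group the modes into ordered blocks, with the first block inside $S$ and the last outside. The candidate $T$ is a balanced prefix of this order. Two mechanisms improve it.

**(i) Local rank test.** Suppose that $r\times r$ minors of noticeable size can be found between the first and last blocks. If $d_w(T)$ is large, the subroutine TRIAL finds a noticeable minor of order $r+1$. Its rows involve at most one further block $U_i$, and its columns at most one further block $U_j$, with $i<j$.

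Subtensors on a constant number of modes do not suffice for this. For example, let $f$ indicate that $k=\lceil\log_2n\rceil$ given bits are all equal. Fixing any one of them leaves a tensor of rank one. Yet every cut separating them has two singular values of order $n^{-1/2}$ under the uniform distribution.

TRIAL therefore moves a known minor toward a fresh random point, one block at a time. Blocks whose move would damage the minor keep both their old and new values. We show that it suffices to keep logarithmically many such blocks, so every subtensor examined has polynomial size.

**(ii) Search with backtracking.** If $U_i\subseteq S$ and $U_j\cap S=\emptyset$, these blocks can join the two end blocks and $r$ increases by one. In every other case, the implication "$U_i\subseteq S\Rightarrow U_j\subseteq S$" is true, and it corrects the current order.

The algorithm cannot tell which case holds. It explores the first, then backtracks and adopts the second. The first can be correct at most $w$ times, so the search tree has polynomial size. Precision is also lost only $w+1$ times, however many implications are added. Appendix A gives the details.

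## 4 Performance analysis

### 4.1 Upper bounds for OBS

**Theorem 4.1 (Order recovery from noisy entries).** For every $w\ge1$ there is a constant $C$ with the following property. Let $f\in\mathcal T_w$, $\varepsilon,\delta\in(0,1/2)$ and $\eta\le(\varepsilon/n)^C$. With probability at least $1-\delta$, OBS returns a tensor train $h$ with $\|h-f\|\le\varepsilon$ and bond dimension at most
$$R=(16w^2)^{\lceil\log_{6/5}n\rceil}=n^{O(\log 2w)}.$$
It uses at most $\big(nq(1+\sigma)\ln(1/\delta)/\varepsilon\big)^C$ queries and operations.

The proof, in Appendix C, rests on the following guarantee for SPLIT, which is proved in Appendix B.

**Theorem 4.2 (Hidden low-rank cut).** For every $w\ge1$ there is a constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1/2)$, let $V\subseteq[n]$ have at least two elements, and let $F:X\to[-1,1]$ be given by exact queries. Suppose that $\|F-f\|_\infty\le(\varepsilon/n)^C$, where $f$ has rank at most $w$ across some set $S$ that is $2/3$-balanced on $V$.

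Then, with probability at least $1-\delta$, SPLIT returns a set $T$ that is $5/6$-balanced on $V$ and satisfies $d_w(T)\le\varepsilon$. It uses at most $(n\ln(1/\delta)/\varepsilon)^C$ queries, samples from $\mu$, and operations.

### 4.2 Optimality of the bond dimension

Converting a tree into a train increases the exact ranks [4]. The increase persists for bounded tensors at constant error.

**Proposition 4.3 (Lower bound).** Let $k,\ell\ge1$, $w=q=2^{4k}$, $n=(3^{\ell+1}-1)/2$, and let $\mu$ be uniform. There is $f\in\mathcal T_w$ such that every train $h$ with $\|h-f\|\le1/2$, in any order, has bond dimension at least $\frac34w^{\ell/4}=n^{\Omega(\log w)}$.

The proof is in Appendix D.

### 4.3 Probabilistic branching programs

A probabilistic ordered branching program of width $k$ reads each variable once, in a fixed order. At each step it moves among $k$ states according to a stochastic matrix that depends on the step and on the symbol read. Its acceptance probability belongs to $\mathcal T_{k^2}$, and one run is a query with $\sigma=1/2$.

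**Corollary 4.4.** For every fixed width, the acceptance probability of such a program can be learned in $L^2(\mu)$ in polynomial time from runs on chosen inputs, without knowing the reading order.

## 5 Discussion

For bounded rank, finding a usable order from noisy entries requires neither identifiability nor a spectral gap. The result has several limits.

**Dependence on the rank.** Our exponent is $C=(2w)^{O(w)}$, so the algorithm is not practical as stated. We do not know whether the exponent can be made independent of $w$.

**Noise regimes.** Independent noise may have any level, but persistent errors must be inverse-polynomially small at every entry. We do not treat errors that are small only in $L^2(\mu)$.

**Future directions.** Proposition 4.3 concerns tree targets. When the target is itself a train, a bond dimension independent of $n$ may be achievable. Our tests also need access to chosen entries, so they do not apply to copies of a quantum state.

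## A Algorithmic details

**Notation.** Constants in $O(1)$ depend only on $w$. We extend $F$ to probability measures by integration and identify points with Dirac masses. The empty determinant equals $1$.

In Appendices A, B and E, we divide $F$, $f$ and $\varepsilon$ by $w+1$. Any matrix $G$ of values of $F$ with at most $w+1$ rows and columns then has operator norm at most $1$. If $G$ is square, it follows that $|\det G|\le1$ and $\|G^{-1}\|_{\rm op}\le1/|\det G|$.

**Blocks.** Add dummy modes $0$ and $n+1$ with one-point domains, and declare $0\in S$ and $n+1\notin S$. The algorithm keeps a digraph on $\{0,\dots,n+1\}$, initially with arcs $u\to0$ and $n+1\to u$ for all $u$. The digraph is *sound* if no arc leaves $S$.

Its strongly connected components are the *blocks* $U_0,\dots,U_{m+1}$, listed so that no arc goes to a later block. Thus $0\in U_0$ and $n+1\in U_{m+1}$. The *chain cuts* are the sets $U_0\cup\dots\cup U_s$ with $0\le s\le m$. In these appendices, $x_j$ denotes the restriction of $x$ to $U_j$.

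**Windows and probes.** A *window* is a nonempty product set $Y=Y_0\times\dots\times Y_{m+1}$, where $Y_j$ is a set of assignments to $U_j$. At most $\log_2|Y|$ of its factors are not singletons.

For $0\le i<j\le m+1$, an *$(i,j)$-probe $P$ of order $k$ in $Y$* consists of:

- $k$ assignments $a_1,\dots,a_k$ to $U_0\cup U_i$, taken from $Y$;
- $k$ assignments $b_1,\dots,b_k$ to $U_j\cup U_{m+1}$, taken from $Y$;
- a probability measure $\varphi_l$ on $Y_l$ for every remaining block.

With $\varphi=\bigotimes_l\varphi_l$, put
$$D(P)=\det\big[F(a_u,\varphi,b_v)\big]_{u,v\le k},\qquad \mathrm{vol}^{ij}_k(Y)=\max_P|D(P)|.$$
When $(i,j)$ is omitted, it is $(0,m+1)$. We write $P[l\leftarrow z]$ for $P$ with $\varphi_l$ replaced by the point $z$.

A determinant is linear in each row and column. Hence the maximum is unchanged if the $a_u$ and $b_v$ may be probability measures. This has two consequences when arcs are added and the end blocks stay distinct.

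- **(M1)** Windows remain windows, and $\mathrm{vol}_k$ does not decrease.
- **(M2)** If $U_i$ joins the first block and $U_j$ joins the last, the new $\mathrm{vol}_k$ is at least the old $\mathrm{vol}_k^{ij}$.

**Lemma A.1.** For $k\le w+1$, an $(i,j)$-probe with $|D(P)|\ge|Y|^{-3k}\,\mathrm{vol}_k^{ij}(Y)$ can be found in time $(n|Y|)^{O(1)}$.

(Proof in Appendix E.1.) At level $r$, a window *passes at threshold $\xi$* if this search finds no $(i,j)$-probe of order $r+1$ with $|D|\ge\xi$, for any $i<j$.

**Finders.** An *$(r,N)$-finder* is a randomized procedure that, given $x$, either fails or returns a window $Y\ni x$ with $|Y|\le N$ and $\mathrm{vol}_r(Y)\ge1/N$. It must succeed with probability at least $1/N$ when $x\sim\mu$. By (M1), it remains a finder when arcs are added. Returning $\{x\}$ is a $(0,N)$-finder.

**Parameters.** Given an integer $N\ge(n+2)/\varepsilon$, set
$$M=N^{3w+2},\quad \Gamma=M^4,\quad H=\Gamma^{7c_0},\quad \beta=\lceil3c_0\log_2\Gamma\rceil,\quad \xi=H^{-c_1-7},\quad p=\frac{\Gamma^{-c_0}}{8N}.$$
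Here $c_0=10^4$, and $c_1=c_1(w)$ is the constant of Lemma B.4.

**Subroutine TRIAL.** Its inputs are a digraph, an $(r,N)$-finder with $r\le w$, and a chain cut $T=U_0\cup\dots\cup U_s$. Let
$$\mathcal I=\big\{\{1,\dots,a\}\cup\{s+1,\dots,b\}:\ 0\le a\le s\le b\le m\big\}.$$
This family contains every prefix $[k]$ and has at most $N^2$ members.

1. *Base.* Draw $y\sim\mu$ and run the finder on $y$. Stop if it fails. Otherwise, apply Lemma A.1 to its window $Y$ to obtain a probe $P$ of order $r$.

2. *Improvement.* Draw $H$ points $z\sim\mu$. If $|D(P[j\leftarrow z_j])|>2|D(P)|$ for one of them and some $j\in[m]$, make this replacement, add $z_j$ to $Y_j$, and repeat this step.

3. *Target.* Draw $x\sim\mu$. For $j\in[m]$, put $\kappa_j=D(P[j\leftarrow x_j])/D(P)$. Call $j$ *stuck* if $|\kappa_j|<1/2$. For $I\subseteq[m]$, let $x^I$ equal $x$ on the blocks in $I$ and $y$ elsewhere.

4. *Windows.* Build *stage $k$* for every $k\in\{0,\dots,m\}$ such that $[k]$ contains at most $\beta$ stuck blocks, as follows.
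   - Run the finder afresh on $x^{[k]}$. Let $Y^k$ be its output, or $\{x^{[k]}\}$ if it fails.
   - Let $E_k$ be the set of $j\in[m]$ for which $Y_j$ or $Y^k_j$ is not a singleton.
   - Let $O_k$ consist of $0$, $m+1$, the blocks in $E_k$, and the stuck blocks in $[k]$.
   - For $I\in\mathcal I$ and $J\subseteq[m]$ with $|J|\le2$, define the window $Z_k(I,J)$ by
$$Z_k(I,J)_j=\begin{cases}Y_j\cup Y_j^k\cup\{x_j\}&\text{if }j\in O_k\cup J,\\ \{x^I_j\}&\text{otherwise.}\end{cases}$$

5. *Test.* If some $Z=Z_k(I,J)$ does not pass at threshold $\xi$, return $(i,j,I,Z)$, where $(i,j)$ is a pair at which it fails. Otherwise return nothing.

After step 1, $|D(P)|\ge N^{-3w-1}$. Each improvement at least doubles $|D(P)|$, which cannot exceed $1$, and at most doubles $|Y|$. Therefore
$$|D(P)|\ge1/M,\qquad |Y|\le M,\qquad 2^{|E_k|}\le|Y||Y^k|\le M^2. \tag{1}$$
Each $Z_k(I,J)$ contains $x^I$. Its size is at most $|Y||Y^k|\,2^{|O_k|+2}\le16M^42^\beta\le H$.

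**Promotion.** For $i<j$, define a new procedure $\mathcal F_{ij}$ from a frozen copy of the inputs to TRIAL. On input $z$, it draws $I$ uniformly from $\mathcal I$ and draws $z'\sim\mu$. It runs TRIAL with

- $x$ equal to $z$ on $I$ and to $z'$ elsewhere;
- $y$ equal to $z'$ on $I$ and to $z$ elsewhere.

If the result is $(i,j,I,Z)$ for this $i,j,I$, it returns $Z$. Otherwise it fails.

**Subroutine SEARCH.** Put $L=(n+2)^2$, $\alpha=1/(4(w+1)L)$ and $N_0=\lceil(n+2)/\varepsilon\rceil$. At level $r$, use the parameters above with $N=N_r$, and set
$$\theta=\alpha p/L,\qquad N_{r+1}=\big\lceil\max(H,\ 1/\xi,\ N_r^2/\theta)\big\rceil.$$
The first call has level $0$, the initial digraph and the trivial finder. A call at level $r$ repeats the following steps.

1. Compute the blocks and choose a chain cut $T$ that is $5/6$-balanced on $V$. If there is none, return. Otherwise append $T$ to a global list.

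2. If $r<w$, make one recursive call at level $r+1$ for each $i<j$. It receives $\mathcal F_{ij}$ and a copy of the digraph with the extra arcs $0\to u$ and $v\to n+1$, where $u\in U_i$ and $v\in U_j$.

3. Run TRIAL until it returns a pair $(i,j)$, at most $\lceil p^{-1}\ln(1/\alpha)\rceil$ times. If it never does, return. Otherwise add an arc from $U_i$ to $U_j$.

The arc in step 3 is always new, so a call makes at most $L$ iterations.

**Subroutine SPLIT.** Run SEARCH $\lceil\log_2(2/\delta)\rceil$ times, with accuracy $\varepsilon^{w+1}/(2(w+1)!)$ in place of $\varepsilon$. For every listed $T$, estimate
$$\Phi(T)=\mathbb E\Big[\big(\det[F(a_u,b_v)]_{u,v\le w+1}\big)^2\Big]$$
to within $\varepsilon^{2w+2}/4$, where the $a_u\sim\mu_T$ and $b_v\sim\mu_{T^c}$ are independent. Return the cut with the smallest estimate.

## B Proof of Theorem 4.2 (Hidden cut)

The following guarantee for TRIAL holds for an arbitrary $F$. Its proof is in Appendix B.2.

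**Proposition B.1.** If TRIAL is given an $(r,N)$-finder with $r\le w$, and $d_w(T)>\varepsilon$, then it returns a pair with probability at least $p$.

### B.1 Proof of Theorem 4.2

*Running time.* We have $N_{r+1}=N_r^{O(1)}$, so all parameters and their inverses are bounded by $(n/\varepsilon)^{O(1)}$. A finder at level $r+1$ makes at most $n+2$ calls to a finder at level $r$, and performs $N_r^{O(1)}$ further operations. The recursion of SEARCH has depth at most $w$ and branching at most $L^2$. Hence SEARCH always takes time $(n/\varepsilon)^{O(1)}$.

Choose $C$ large enough that $(w+1)\|F-f\|_\infty$ is below the threshold $\xi$ of level $w$.

*Success of SEARCH.* A call is *valid* if its digraph is sound and its procedure is an $(r,N_r)$-finder. The first call is valid. Consider an iteration of a valid call in which the digraph is still sound.

Every block lies on one side of $S$, so it contains at most $2|V|/3$ elements of $V$. The first prefix of blocks with at least $|V|/6$ elements of $V$ therefore has fewer than $5|V|/6$. Thus step 1 lists a cut $T$.

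Call $(i,j)$ *separated* if $U_i\subseteq S$ and $U_j\cap S=\emptyset$. There are three cases.

- *Case 1: $d_w(T)\le\varepsilon$.* The search has succeeded.

- *Case 2: TRIAL returns some fixed separated pair with probability at least $\theta$.* For a separated pair, the matrix of any $(i,j)$-probe has rank at most $w$ when evaluated on $f$. If the probe has order $w+1$, its determinant on $F$ is then at most $(w+1)\|F-f\|_\infty$. By the choice of $C$, we must have $r<w$.

  The recursive call for this pair receives a sound digraph. When $\mathcal F_{ij}$ has input $z\sim\mu$, the points $x$ and $y$ are independent samples from $\mu$, independent of $I$, and $x^I=z$. So $\mathcal F_{ij}$ returns a window containing $z$ with probability at least $\theta/N_r^2$. By (M2), it is an $(r+1,N_{r+1})$-finder, and the recursive call is valid.

- *Case 3: neither of the above.* By Proposition B.1, step 3 finds no pair with probability at most $\alpha$. The pair it finds is separated with probability at most $L\theta/p=\alpha$. For any other pair, the added arc keeps the digraph sound.

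A valid call thus reaches Case 1 or Case 2 except with probability $2\alpha L$. Case 2 cannot occur at level $w$. Hence SEARCH lists a cut with $d_w(T)\le\varepsilon$ with probability at least $1-2\alpha L(w+1)=1/2$.

*Selection.* Let $\lambda_1\ge\lambda_2\ge\dots$ be the squared singular values of $F$ across $T$ in $L^2(\mu)$. Their sum is at most $1$, and $t:=d_w(T)^2=\sum_{i>w}\lambda_i$. The Cauchy–Binet formula and orthonormality of the singular vectors give
$$\Phi(T)=((w+1)!)^2\sum_{|J|=w+1}\ \prod_{i\in J}\lambda_i.$$
Every $J$ contains an index larger than $w$, so $\Phi(T)\le((w+1)!)^2\,t$. Conversely, the sum of the $\lambda_i$ outside any $w$ indices is at least $t$. Summing over ordered tuples of distinct indices gives $\Phi(T)\ge t^{w+1}$.

With probability at least $1-\delta/2$, one of the runs made by SPLIT lists a cut with $\Phi\le\varepsilon^{2w+2}/4$. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\delta/2$. The selected cut then has $\Phi(T)\le\varepsilon^{2w+2}$, so $d_w(T)\le\varepsilon$. ∎

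### B.2 Proof of Proposition B.1

We use three lemmas. Fix a chain cut $T$. For tuples $A$ and $B$ of probability measures on $X_T$ and $X_{T^c}$, let $F[A,B]$ be the matrix of values of $F$. Write $AA'$ for concatenation, and define the Schur complement
$$\Delta(A',B'\mid A,B)=F[A',B']-F[A',B]\,F[A,B]^{-1}F[A,B'].$$

The first lemma shows that errors along a grid of minors accumulate additively.

**Lemma B.2.** Let $A_0,\dots,A_u$ and $B_0,\dots,B_v$ be $r$-tuples, with $r\le w$ and $u,v\le n$. Let $A_{u+1}$ and $B_{v+1}$ be single measures. Suppose that, for all $a\le u$ and $b\le v$, we have $|\det F[A_a,B_b]|\ge\gamma>0$, and every $(r+1)$-minor of $F[A_aA_{a+1},B_bB_{b+1}]$ is at most $\zeta$ in absolute value. Then
$$|\Delta(A_{u+1},B_{v+1}\mid A_0,B_0)|\le w(n+1)^2\zeta/\gamma^3.$$

(Proof in Appendix B.3.) The second controls products of independent factors.

**Lemma B.3.** Let $K_1,\dots,K_m\in[1/2,2]$ be independent, let $W_i=K_1\cdots K_i$ with $W_0=1$, and let $\Gamma\ge\max(m+1,8)$. There is a deterministic $k_*\le m$ such that
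$$\mathbb P\big(\Gamma^{-2c_0}\le W_i\le\Gamma^{2c_0}\text{ for all }i\le k_*\big)\ge1-\Gamma^{-c_0}/4,$$
and at least one of the following holds:

- (a) $\mathbb P(W_{k_*}>\Gamma)\ge\Gamma^{-c_0}$;
- (b) $\mathbb P(W_{k_*}\ge1/\Gamma)\le1/\Gamma$;
- (c) $k_*=m$.

(Proof in Appendix B.4.) The third describes windows that pass the test.

**Lemma B.4.** There is a constant $c_1=c_1(w)$ with the following property. Let $Y$ pass at level $r\le w$ and threshold $\xi$. Suppose that $|Y|\le H$, $n+2\le H$ and $\mathrm{vol}_r(Y)\ge1/H$.

- (i) Across any chain cut, every $(r+1)$-minor of $F$ formed from probability measures supported in $Y$ is at most $H^{c_1}\xi$ in absolute value.
- (ii) Let $Q_1,Q_2$ be probes of order $r$ in $Y$. Obtain $Q_1',Q_2'$ by exchanging their measures on one block $j\in[m]$. Then
$$|D(Q_1)D(Q_2)-D(Q_1')D(Q_2')|\le H^{c_1}\xi.$$

(Proof in Appendix B.5.) With the parameters of TRIAL, $H^{c_1}\xi=H^{-7}$.

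**Step 1: a good base.** Let $s_k(y)$ be the probability, given $y$, that the finder succeeds on $x^{[k]}$. It depends only on the blocks of $y$ outside $[k]$. It also equals the probability of success on $y$ itself, given those blocks. With $\tau=1/(2N^2)$, this gives
$$\mathbb P\big(\text{success on }y\text{ and }s_k(y)<\tau\big)\le\tau.$$
There are at most $N$ values of $k$. So, with probability at least $1/(2N)$, the finder succeeds on $y$ and all $s_k(y)\ge\tau$.

The improvement step draws at most $M$ batches. It ends at a probe violating
$$\mathbb P_x\big(|\kappa_j|>2\text{ for some }j\big)\le\Gamma^{-c_0}/4 \tag{2}$$
with probability at most $M\exp(-H\Gamma^{-c_0}/4)\le1/(4N)$.

Thus, with probability at least $1/(4N)$, we obtain $(y,Y,P)$ satisfying (2) and $s_k(y)\ge\tau$ for all $k$. Condition on such a triple. Let $\mathcal Q$ be the event that TRIAL returns nothing. It remains to prove that
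$$\mathbb P(\mathcal Q^c)\ge\Gamma^{-c_0}/2. \tag{3}$$

Let $K_j$ be $|\kappa_j|$ clipped to $[1/2,2]$. These variables are independent, since $K_j$ depends only on $x_j$. Take $k_*$ from Lemma B.3. Let $\mathcal R$ be the event that all $|\kappa_j|\le2$ and that the bounds on $W_i$ in that lemma hold. Then $\mathbb P(\mathcal R^c)\le\Gamma^{-c_0}/2$.

**Step 2: moving the probe.** Work on $\mathcal R\cap\mathcal Q$, and fix a stage $k\le k_*$ that was built. For a probe $Q$, let $Q^I$ be obtained by placing $x_j$ on every block $j\in I\setminus O_k$. Put
$$\Pi_I=\prod_{j\in I\setminus O_k}|\kappa_j|.$$
Call $Q$ *admissible for $I$* if it has order $r$ and lies in $Z_k(\emptyset,J)$ for some $J\subseteq[m]\setminus I$ with $|J|\le1$. Note that $P$ lies in $Z_k(\emptyset,\emptyset)$.

We claim that, for all $I\in\mathcal I$ with $I\subseteq[k]$, and all $Q$ admissible for $I$,
$$\frac{\Pi_I}{2}\le\frac{|D(P^I)|}{|D(P)|}\le2\Pi_I,\qquad |D(P^I)|\ge\frac1H, \tag{4}$$
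$$\left|\frac{D(Q^I)}{D(P^I)}-\frac{D(Q)}{D(P)}\right|\le|I|\,H^{-5}. \tag{5}$$

The second part of (4) follows from the first. Indeed, $\prod_{j\in I}K_j$ has the form $W_a$ or $W_aW_b/W_s$, with indices at most $k$. It is therefore at least $\Gamma^{-6c_0}$. We have $K_j=|\kappa_j|$ on $I\setminus O_k$, $K_j=1/2$ on stuck blocks, and $K_j\le2$ on $E_k$. By (1),
$$\tfrac12|D(P)|\,\Pi_I\ge\tfrac12M^{-3}\Gamma^{-6c_0}\ge1/H.$$

We prove the claim by adding the elements of $I$ in increasing order. All intermediate sets belong to $\mathcal I$, and the case $I=\emptyset$ is immediate. Consider a step from $I$ to $I'=I\cup\{i\}$. If $i\in O_k$, nothing changes.

Otherwise, $P[i\leftarrow x_i]$ is admissible for $I$, and (5) gives
$$\big|D(P^{I'})/D(P^I)-\kappa_i\big|\le nH^{-5}.$$
Since $|\kappa_i|\ge1/2$, the relative error is at most $1/(2n)$. The same holds at every earlier step, and a product of at most $n$ factors in $[1-\frac1{2n},1+\frac1{2n}]$ lies in $[1/2,2]$. This proves (4) for $I'$.

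Now let $Q$ be admissible for $I'$, with associated set $J$. The probes $Q^I$ and $P^{I'}$ lie in $Z_k(I,J\cup\{i\})$. This window passes and has $\mathrm{vol}_r\ge1/H$. Exchanging block $i$ and applying Lemma B.4(ii) gives
$$|D(Q^{I'})D(P^I)-D(Q^I)D(P^{I'})|\le H^{-7}.$$
Dividing by $|D(P^I)D(P^{I'})|\ge H^{-2}$ proves (5) for $I'$.

**Step 3: few blocks are stuck.** Remain on $\mathcal R\cap\mathcal Q$. Let $\nu_k$ be the number of stuck blocks in $[k]\setminus E_k$. By (1),
$$M^{-2}\,2^{\nu_k}W_k\le\Pi_{[k]}\le M^2\,2^{\nu_k}W_k. \tag{6}$$
Since $|D(P^{[k]})|\le1$, relations (1), (4) and (6) give
$$2^{\nu_k}W_k\le2M^3. \tag{7}$$

If stage $k_*$ were not built, some prefix $[k]$ with $k<k_*$ would contain exactly $\beta$ stuck blocks. That stage is built, and it would satisfy
$$2^{\nu_k}W_k\ge M^{-2}\Gamma^{3c_0}\Gamma^{-2c_0},$$
contradicting (7). So stage $k_*$ is built on $\mathcal R\cap\mathcal Q$.

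**Step 4: conclusion.** Take $k=k_*$ and consider the cases of Lemma B.3.

*Case (a).* By (7), $W_k\le2M^3\le\Gamma$ on $\mathcal R\cap\mathcal Q$. Hence $\mathbb P(\mathcal Q^c)\ge\Gamma^{-c_0}-\mathbb P(\mathcal R^c)$, which gives (3).

*Case (b).* For the analysis, run the finder on $x^{[k]}$ even if stage $k$ is not built. With probability at least
$$\tau-1/\Gamma-\Gamma^{-c_0}/2\ \ge\ \Gamma^{-c_0}/2,$$
this run succeeds, $\mathcal R$ holds, and $W_k<1/\Gamma$. We show that $\mathcal Q$ cannot then hold.

Suppose that it does. The window $Y^k\subseteq Z_k([k],\emptyset)$ contains a probe with $|D|\ge1/N$. Write this probe as $Q^{[k]}$, with $Q$ in $Z_k(\emptyset,\emptyset)$.

On each stuck block $j\in[k]\setminus E_k$, the probe $Q$ carries $x_j$ and $P$ carries $y_j$. Exchange this block, apply Lemma B.4(ii), and divide by $|D(P)|$. Since $|\kappa_j|<1/2$, we obtain
$$|D(Q)|\le\tfrac12|D(Q[j\leftarrow y_j])|+MH^{-7}.$$
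Iterating over these blocks gives $|D(Q)|\le2^{-\nu_k}+2MH^{-7}$.

By (1), (4) and (6), the ratio $|D(P^{[k]})/D(P)|$ is at most both $M$ and $2M^22^{\nu_k}W_k$. So (5) yields
$$|D(Q^{[k]})|\le2M^2W_k+2M^2H^{-7}+nH^{-5}<1/N.$$
This contradiction proves (3).

*Case (c).* On $\mathcal R\cap\mathcal Q$, stage $m$ is built. View a probe as an $r$-tuple of measures on each side of $T$. Let $A_a$ be the rows of $P^{[a]}$ for $0\le a\le s$. Let $B_b$ be the columns of $P^{\{s+1,\dots,s+b\}}$ for $0\le b\le m-s$. Append $A_{s+1}=x_T$ and $B_{m-s+1}=x_{T^c}$.

For $a\le s$ and $b\le m-s$, we have $\det F[A_a,B_b]=D(P^I)$, where $I=[a]\cup\{s+1,\dots,s+b\}$. By (4), this is at least $1/H$ in absolute value. Moreover, $A_aA_{a+1}$ and $B_bB_{b+1}$ are supported in a single window $Z_m(I,J)$. Lemmas B.4(i) and B.2 give
$$|F(x)-g(x)|\le w(n+1)^2H^{-4}\le1/H,$$
where
$$g(x)=F[x_T,B_0]\,F[A_0,B_0]^{-1}F[A_0,x_{T^c}].$$

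The function $g$ is determined by $P$, has rank at most $r\le w$ across $T$, and satisfies $|g|\le M$. Therefore
$$N^{-2}\le\varepsilon^2<\|F-g\|^2\le H^{-2}+4M^2\big(\mathbb P(\mathcal Q^c)+\Gamma^{-c_0}/2\big).$$
It follows that $\mathbb P(\mathcal Q^c)\ge1/(8N^2M^2)-\Gamma^{-c_0}/2$, which implies (3). ∎

### B.3 Proof of Lemma B.2

Each entry of a Schur complement is a bordered minor divided by the pivot determinant. Hence
$$\|\Delta(A_{a+1},B_{b+1}\mid A_a,B_b)\|_{\rm op}\le w\zeta/\gamma.$$

Fix $a\le u$ and put $E_b=F[A_{a+1},B_b]F[A_a,B_b]^{-1}$. For $b<v$,
$$E_{b+1}-E_b=\Delta(A_{a+1},B_{b+1}\mid A_a,B_b)\,F[A_a,B_{b+1}]^{-1}.$$
Also,
$$\Delta_a:=\Delta(A_{a+1},B_{v+1}\mid A_a,B_0)=\Delta(A_{a+1},B_{v+1}\mid A_a,B_v)+(E_v-E_0)F[A_a,B_{v+1}].$$
Since $\gamma\le1$, we obtain $\|\Delta_a\|_{\rm op}\le(v+1)w\zeta/\gamma^2$.

Next put $E'_a=F[A_a,B_0]^{-1}F[A_a,B_{v+1}]$. For $a<u$, we have $E'_{a+1}-E'_a=F[A_{a+1},B_0]^{-1}\Delta_a$. Finally,
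$$\Delta(A_{u+1},B_{v+1}\mid A_0,B_0)=\Delta_u+F[A_{u+1},B_0](E'_u-E'_0),$$
which is at most $(u+1)(v+1)w\zeta/\gamma^3$ in absolute value. ∎

### B.4 Proof of Lemma B.3

Let $K\in[1/2,2]$ have variance $v$, and let $K'$ be an independent copy. Then
$$\frac{\mathbb EK^2}{(\mathbb EK)^2}\ge1+\frac v4,\qquad \mathbb EK\,\mathbb EK^{-1}=1+\frac12\mathbb E\frac{(K-K')^2}{KK'}\le1+4v.$$
Since $\mathrm{Var}(K^2)\le16v$, we also have $\mathbb EK^4/(\mathbb EK^2)^2\le1+256v$. Put $\rho_i=\mathbb EW_i^2/(\mathbb EW_i)^2$. Bernoulli's inequality and independence give
$$\mathbb EW_i\;\mathbb EW_i^{-1}\le\rho_i^{16},\qquad \mathbb EW_i^4/(\mathbb EW_i^2)^2\le\rho_i^{1024}.$$

Let $k_*$ be the first index $k$ with $\mathbb EW_k<\Gamma^{-2}$ or $\mathbb EW_k^2>2\Gamma^2$. If there is none, take $k_*=m$, which is case (c).

For $i\le k_*$, we have $\mathbb EW_i\ge\Gamma^{-2}/2$ and $\mathbb EW_i^2\le8\Gamma^2$. Hence $\rho_i\le\Gamma^8$, $\mathbb EW_i\le\Gamma^2$ and $\mathbb EW_i^{-1}\le\Gamma^{131}$. By Markov's inequality, the stated bounds fail with probability at most $2\Gamma^{132-2c_0}\le\Gamma^{-c_0}/4$.

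If $\mathbb EW_{k_*}<\Gamma^{-2}$, Markov's inequality gives (b). If $\mathbb EW_{k_*}^2>2\Gamma^2$, the Paley–Zygmund inequality for $W_{k_*}^2$ gives $\mathbb P(W_{k_*}>\Gamma)\ge\Gamma^{-8192}/4$, which implies (a). ∎

### B.5 Proof of Lemma B.4

We need an elementary small-ball estimate of the kind studied in [6].

**Lemma B.5.** Let $\psi$ be a real polynomial in $\ell$ variables, of degree at most $w$ in each. Let $t$ be uniform on $[0,1]^\ell$. For any $t^0\in[0,1]^\ell$ and $\vartheta>0$,
$$\mathbb P\big(|\psi(t)|<\vartheta|\psi(t^0)|\big)\le4^\ell\vartheta^{1/(2w)}.$$

(Proof in Appendix E.2.)

By Lemma A.1, $\mathrm{vol}^{ij}_{r+1}(Y)\le\zeta:=H^{3w+3}\xi$ for all $i<j$. Fix a chain cut $T=U_0\cup\dots\cup U_s$ and a probe $P$ of order $r$ in $Y$ with $|D(P)|\ge1/H$. Let $A_0,B_0$ be its rows and columns across $T$, and define
$$g(x)=F[x_T,B_0]\,F[A_0,B_0]^{-1}F[A_0,x_{T^c}].$$
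We first show that $|F-g|\le H^{O(1)}\xi$ on $Y$.

Fix $x\in Y$. For $l\in[m]$, let $\varphi_l(t)=(1-t_l)\varphi_l+t_l\delta_{x_l}$, where $\varphi_l$ is the measure in $P$. Only $\ell\le\log_2H$ of the variables $t_l$ have any effect.

Obtain $A_a$ from $A_0$ by using $\varphi_l(t)$ on blocks $1,\dots,a$. Obtain $B_b$ from $B_0$ by doing so on blocks $s+1,\dots,s+b$. Append the single measures
$$A_{s+1}=x_0\otimes\bigotimes_{1\le l\le s}\varphi_l(t),\qquad B_{m-s+1}=\bigotimes_{s<l\le m}\varphi_l(t)\otimes x_{m+1}.$$
The members of $A_aA_{a+1}$ differ only on $U_0$ and at most one other block. The analogous statement holds for the columns. So all the $(r+1)$-minors in Lemma B.2 are at most $\zeta$.

There are at most $H^2$ pivot determinants $\det F[A_a,B_b]$. Each has degree at most $r$ in every $t_l$ and equals $D(P)$ at $t=0$. The function
$$\psi(t)=\Delta(A_{s+1},B_{m-s+1}\mid A_0,B_0)$$
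is affine in each variable and equals $F(x)-g(x)$ at $t=(1,\dots,1)$.

Apply Lemma B.5 with $\vartheta=(3H^4)^{-2w}$. A union bound gives a $t$ for which all pivot determinants are at least $\vartheta/H$ in absolute value, and $|\psi(t)|\ge\vartheta|F(x)-g(x)|$. Lemma B.2 then yields
$$|F(x)-g(x)|\le wH^5\vartheta^{-4}\zeta=H^{O(1)}\xi.$$

If this bound exceeds $1$, both conclusions are trivial for a suitable $c_1$. Otherwise, replacing $F$ by $g$ changes any determinant of order at most $w+1$ supported in $Y$, or any product of two such determinants, by $H^{O(1)}\xi$.

The function $g$ has rank at most $r$ across $T$, which proves (i). For all $r$-tuples, it also satisfies
$$\det g[A,B]\,\det g[A',B']=\det g[A,B']\,\det g[A',B].$$
So exchanging everything to the right of a chain cut changes $D(Q_1)D(Q_2)$ by $H^{O(1)}\xi$. An exchange of block $j$ is the composition of two such exchanges, at the cuts just before and just after $j$. This proves (ii). ∎

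## C Proof of Theorem 4.1 (Upper bound)

Here $F$ takes values in $[-1,1]$. The first lemma is a stable version of a rank inequality from [5]. Its error constants are absolute, which allows us to apply it logarithmically many times.

**Lemma C.1.** For $T,T'\subseteq[n]$ and $R\ge1$,
$$\max\big\{d_{16w^2R}(T\cup T'),\ d_{16w^2R}(T\cap T')\big\}\le3d_w(T)+2d_R(T').$$

**Lemma C.2.** Suppose that every prefix $T$ of a given order has $d_R(T)\le\gamma$. In time polynomial in $n,q,R,1/\gamma$ and $\ln(1/\delta)$, one can compute a train $h$ in this order, of bond dimension at most $R$, such that $\|h-F\|^2\le2n\gamma^2$ with probability at least $1-\delta$.

### C.1 Proof of Theorem 4.1

*Removing the stochastic noise.* Put $\varepsilon_1=\varepsilon/(24n^5)$. Let $\eta_1\le\varepsilon/2$ be the uniform precision required by Theorem 4.2 at accuracy $\varepsilon_1$. Choose $C$ so that $\eta\le\eta_1/2$.

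Define $F(x)$ as the clipped average of
$$1+\big\lceil8\sigma^2\eta_1^{-2}\ln(6q^n/\delta)\big\rceil$$
queries at $x$. The algorithm computes these values only when needed. For the analysis, the whole table may be drawn in advance, independently of the algorithm's other randomness. A union bound gives $\|F-f\|_\infty\le\eta_1$ with probability at least $1-\delta/3$. Fix such a table.

*Existence of hidden cuts.* Let $|V|\ge2$. Some edge of the tree of $f$ is $2/3$-balanced on $V$. Otherwise, orient each edge toward the side containing more than $2|V|/3$ elements of $V$, and take a sink. It cannot be a leaf. Its at most three branches then each contain fewer than $|V|/3$ elements, which is impossible.

Theorem 4.2 therefore applies to each of the $n-1$ calls to SPLIT. Run them with accuracy $\varepsilon_1$ and failure probability $\delta/(3n)$, and suppose that all succeed. The recursion has depth at most $\ell=\lceil\log_{6/5}n\rceil$.

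*Prefixes of the order.* Consider a recursion node $V$ of height $t$. We claim that every prefix of its order has the form $V\cap T'$, where $T'$ is obtained from $\emptyset$ or $[n]$ by at most $t$ successive unions or intersections with returned cuts.

This is clear for singletons. Let $T$ be the cut at $V$. A prefix ending in the left child is represented by $T\cap T''$, and one ending in the right child by $T\cup T''$, where $T''$ is supplied by that child. This proves the claim.

The sets $\emptyset$ and $[n]$ have $d_1=0$. Iterating Lemma C.1 shows that every prefix $T'$ of the final order satisfies
$$d_R(T')\le3(2^\ell-1)\varepsilon_1\le6n^4\varepsilon_1=\frac{\varepsilon}{4n},\qquad R=(16w^2)^\ell.$$

*Conclusion.* Lemma C.2, with failure probability $\delta/3$, gives $\|h-F\|\le\varepsilon/2$. Hence $\|h-f\|\le\varepsilon$. The total failure probability is at most $\delta$, and enlarging $C$ gives the stated cost. ∎

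### C.2 Proof of Lemma C.1

Since $d_k$ is invariant under complements, it suffices to treat the union. Write $a,b,c,z$ for assignments to $T\cap T'$, $T\setminus T'$, $T'\setminus T$ and the remaining modes.

Let $g$ attain $d_w(T)$ and let $g'$ attain $d_R(T')$. If $g=0$, the claim is immediate. Otherwise write
$$g=\sum_{i=1}^ru_i(a,b)\,v_i(c,z),$$
with $r\le w$ and the $u_i$ orthonormal.

Let $G(b)$ be the Gram matrix of the functions $u_i(\cdot,b)$, so that $\mathbb EG(b)=I_r$. Put $e(b)=\mathbb E[(g-g')^2\mid b]$. For any $\gamma>\|g-g'\|$, define
$$\omega(b)=\frac{\operatorname{tr}G(b)}r+\frac{e(b)}{\gamma^2},\qquad\text{so that}\quad 1\le\mathbb E\omega\le2.$$

Sample $b$ with density proportional to $\omega$. The matrix $G(b)/\omega(b)$ then has mean $I_r/\mathbb E\omega\succeq I_r/2$ and Frobenius norm at most $r$. An average of $k=16w^2$ independent copies has mean squared Frobenius error at most $1/16$. So there are $b_1,\dots,b_k$ with
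$$\frac1k\sum_{l=1}^k\frac{G(b_l)}{\omega(b_l)}\succeq\frac14I_r. \tag{8}$$

For each $b$, the functions $z\mapsto g'(a,b,c,z)$ span a space of dimension at most $R$. Let $\Pi$ be the orthogonal projection, acting on $z$, onto the sum of these spaces for $b_1,\dots,b_k$. Then $\Pi g$ has rank at most $kR$ across $T\cup T'$.

Let $G'$ be the Gram matrix of the functions $(I-\Pi)v_i$. Since $(I-\Pi)g'$ vanishes when $b=b_l$,
$$\operatorname{tr}\big(G(b_l)G'\big)=\mathbb E\big[((I-\Pi)g)^2\mid b=b_l\big]\le e(b_l)\le\gamma^2\omega(b_l).$$
By (8), $\|(I-\Pi)g\|^2=\operatorname{tr}G'\le4\gamma^2$. Hence $d_{kR}(T\cup T')\le d_w(T)+2\gamma$. Let $\gamma$ decrease to $\|g-g'\|$, which is at most $d_w(T)+d_R(T')$. ∎

### C.3 Proof of Lemma C.2

Relabel the modes so that the order is $1,\dots,n$. We build orthonormal families $\mathcal U_k$ of at most $R$ functions of the first $k$ modes, starting from $\mathcal U_0=\{1\}$. Let $\Pi_k$ be the projection onto $\operatorname{span}\mathcal U_k$, acting on those modes.

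At step $k$, tensor $\mathcal U_{k-1}$ with an orthonormal basis of $L^2(\mu_k)$. This gives at most $Rq$ orthonormal functions $v_a$. For $k<n$, define
$$\Sigma_{ab}=\mathbb E\big[v_a(x)F(x,y)F(x',y)v_b(x')\big],$$
where $x,x'$ are independent random prefixes and $y$ is an independent random suffix.

The integrand has second moment at most $\mathbb Ev_a^2\,\mathbb Ev_b^2=1$. Median-of-means estimation therefore gives a symmetric $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_{\rm op}\le\gamma^2/(2R)$, in polynomial time and with failure probability $\delta/n$. Define $\mathcal U_k$ from the top $R$ eigenvectors of $\hat\Sigma$, or from all of them if there are fewer. Their coordinates form the $k$-th core.

The eigenvalues of $\Sigma$ are the squared singular values of $\Pi_{k-1}F$ across $[k]$. The contraction $\Pi_{k-1}$ acts on one side of this cut, so it cannot increase the distance to rank $R$. Thus
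$$\|(\Pi_{k-1}-\Pi_k)F\|^2\le d_R([k])^2+2R\|\hat\Sigma-\Sigma\|_{\rm op}\le2\gamma^2.$$
The projections are nested, so $\|F-\Pi_{n-1}F\|^2\le2(n-1)\gamma^2$.

At step $n$, estimate the coefficients $\langle F,v_a\rangle$ of $\Pi_{n-1}F$ with total squared error at most $\gamma^2$, again by median-of-means. These estimates form the last core. Their error is orthogonal to $F-\Pi_{n-1}F$, which proves the lemma. ∎

## D Proof of Proposition 4.3 (Lower bound)

Identify the modes with the vertices of the complete ternary tree of height $\ell$. Each vertex carries four vectors in $\mathbb F_2^k$. Assign a different one, $x_{v,e}$, to each edge $e$ incident to $v$, and set
$$f(x)=\prod_{e=\{u,v\}}(-1)^{\langle x_{u,e},\,x_{v,e}\rangle}.$$

Consider a cut crossed by $t$ edges. Up to signs and uniform repetition of rows and columns, the matrix of $f$ is a Hadamard matrix of size $2^{kt}$. It has $2^{kt}$ equal nonzero singular values.

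Build the subtree at each vertex by starting from that vertex and attaching its three child subtrees one at a time. This defines a binary hierarchy on the modes, in which at most four edges leave each set. Hence $f\in\mathcal T_w$.

Every order has a prefix crossed by at least $\ell$ edges. To see this, take the path between the first and last vertices of the order. It crosses every proper nonempty prefix, and it avoids one of the three subtrees below the root. Induction applied to that subtree proves the claim.

Across this prefix, a train of bond dimension $R$ has rank at most $R$. Therefore $\|h-f\|^2\ge1-R\,2^{-k\ell}$, and $\|h-f\|\le1/2$ forces $R\ge\frac342^{k\ell}$. ∎

## E Proofs of small lemmas

### E.1 Proof of Lemma A.1

The case $k=0$ is trivial. Otherwise, enumerate all rows and columns, and all probes in which each $\varphi_l$ is uniform on a multiset of at most $k$ points. There are $|Y|^{O(k)}$ choices, and each can be evaluated from the entries in $Y$.

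The determinant $D$ is a homogeneous polynomial of degree $k$ in $\varphi_l$. By polarization, $D(\varphi_l)=\mathbb E\Lambda(z_1,\dots,z_k)$, where the $z_t\sim\varphi_l$ are independent and
$$\Lambda(z_1,\dots,z_k)=\frac1{k!}\sum_{\emptyset\ne J\subseteq[k]}(-1)^{k-|J|}\,D\Big(\sum_{t\in J}\delta_{z_t}\Big).$$
Restricting one block to the enumerated measures therefore loses a factor of at most $2^kk^k/k!\le8^k$. Singleton blocks lose nothing, and there are at most $\log_2|Y|$ others. ∎

### E.2 Proof of Lemma B.5

We may assume that $\psi(t^0)\ne0$. In one variable, let $z_1,\dots,z_d$ be the complex roots of $\psi$, with $d\le w$. Then
$$\frac{|\psi(t^0)|}{|\psi(t)|}\le\prod_{i=1}^d\Big(1+\frac1{|t-\operatorname{Re}z_i|}\Big).$$
The square root of each factor has expectation at most $1+2\sqrt2<4$. Hölder's inequality gives
$$\mathbb E|\psi(t)|^{-1/(2w)}\le4\,|\psi(t^0)|^{-1/(2w)}.$$
Applying this to one variable at a time gives the same bound with $4^\ell$ in $\ell$ variables. Markov's inequality concludes the proof. ∎
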